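# EXACT RATE EXPONENTS OF THE DAI-YUAN METHOD UNDER RANDOM LINE SEARCH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unrestarted Dai-Yuan conjugate gradient method is studied when the relative line search errors are independent and identically distributed, have a density of bounded variation, and lie in an explicit range. For a strictly convex quadratic it is proved that, almost surely, $f(x_k)-\min f=\exp(-k^{\gamma+o(1)})$. Here $\gamma=3/4$ if the initial gradient has components in exactly two eigenspaces of the Hessian, and $\gamma=1/2$ if it has components in three or more. The same law, with $\gamma=3/4$ in two variables and $\gamma=1/2$ in more, holds from almost every starting point for any real analytic, uniformly convex function whose Hessian is bounded and has simple eigenvalues at the minimizer. The exponents do not depend on how small the errors are.

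**Keywords:** unconstrained optimization, conjugate gradient, inexact line search, uniformly convex, rate of convergence.

## 1 INTRODUCTION

We are concerned with the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
for a smooth function $f$ with gradient $g$. The conjugate gradient method of Dai and Yuan [6] generates
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}\,d_k. \tag{1.3}$$

The method asks very little of the steplength $\alpha_k$. It converges globally under the Wolfe conditions [6]. For strictly convex $f$, Dai and Yuan [5] showed that every $d_k$ is a descent direction whatever the steplengths are. They deduced convergence under the Goldstein line search and, for uniformly convex $f$, under two Armijo-type searches. Further line searches were treated in [4].

These theorems do not say how much speed is lost through inexactness. With exact line searches on a quadratic, a wrong first direction still leaves at least linear convergence [12]. Worst-case bounds for exact line searches on uniformly convex functions are given in [7], and linear convergence with inexact searches is known for modified methods such as [11]. On the other hand, Powell [13] explained how the Fletcher-Reeves method, which coincides with (1.3) for exact searches, can jam: once the angle $\theta_k$ between $d_k$ and $-g_k$ is near $\pi/2$, it tends to stay there. This behaviour is also discussed in [8]. It is natural to ask how severe jamming is in a typical run with inexact searches, and what rate results from it.

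We answer this question for random line search errors, under the following assumptions.

**Assumption 1.1** *$f$ is three times continuously differentiable, and $\eta I\preceq\nabla^2f(x)\preceq LI$ on $R^n$ for some $0<\eta\le L$. The point $x_1$ is not the minimizer.*

**Assumption 1.2** *The steplength is determined by*
$$g_{k+1}^Td_k=(1-\omega_k)\,g_k^Td_k, \tag{1.4}$$
*where the $\omega_k$ are independent and have a common density $\pi$ of bounded variation, supported in $[\omega_-,\omega_+]\subset(0,2)$. If $f$ is not quadratic, then also $\omega_+<1+\sqrt{\eta/L}$.*

For a quadratic, $\alpha_k$ is $\omega_k$ times the exact steplength, as in the randomly relaxed gradient method of Raydan and Svaiter [14]. For example, $\omega_k$ may be uniform on an arbitrarily short interval around 1. By (2.4) below, the steps always satisfy the strong Wolfe conditions with suitable constants.

We will prove that, almost surely, for all large $k$,
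$$\exp\!\big(-k^{\gamma}(\log k)^{6}\big)\le f(x_k)-\min f\le\exp\!\big(-k^{\gamma}(\log k)^{-2}\big), \tag{1.5}$$
where
$$\gamma=3/4\ \text{ if } p=2,\qquad \gamma=1/2\ \text{ if } p\ge3. \tag{1.6}$$
For quadratics, $p$ is the number of eigenspaces in which $g_1$ has a nonzero component, and every starting point with $p\ge2$ is covered (Theorem 2.5). For real analytic $f$ whose Hessian at the minimizer has simple eigenvalues, $p=n$ and almost every starting point is covered (Theorem 2.7). Thus for $p\ge3$ the method needs $t^{2+o(1)}$ iterations to gain $t$ digits. An upper bound with exponent $1/2$ holds under Assumptions 1.1 and 1.2 alone (Theorem 2.2).

The proofs borrow the maximal rank argument of control theory [10], a Feynman-Kac estimate familiar from [9], and a counting argument from infinite ergodic theory [1]. Some remarks are collected in the last section.

## 2 MAIN RESULTS

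We place the minimizer at the origin, take $f(0)=0$, and write $A=\nabla^2f(0)$ and $f_k=f(x_k)$. The letters $C,c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Thus $f_k\asymp\|g_k\|^2\asymp\|x_k\|^2$. Since $g_{k+1}=0$ forces $\omega_k=1$, the method almost surely never terminates. Define
$$u_k=-\frac{d_k}{g_k^Td_k},\qquad J_k=\|g_k\|^2\|u_k\|^2=\frac1{\cos^2\theta_k},\qquad S_N=\sum_{k=1}^N\frac1{J_k}. \tag{2.1}$$
By (1.3) and (1.4), $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2/\omega_k$. Hence
$$g_k^Tu_k=-1,\qquad x_{k+1}=x_k+t_ku_k,\qquad u_{k+1}=u_k-\omega_k\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{2.2}$$
where $t_k>0$ is fixed by $g_{k+1}^Tu_k=\omega_k-1$. Squaring gives an identity of [5],
$$\|u_{k+1}\|^2=\|u_k\|^2+\frac{\omega_k(2-\omega_k)}{\|g_{k+1}\|^2}. \tag{2.3}$$
Taking the slope $y$ along the search line as the variable of integration, we get
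$$f_k-f_{k+1}=\int_{-1}^{\omega_k-1}\frac{-y\,dy}{u_k^T\nabla^2f\,u_k}\asymp\frac1{\|u_k\|^2}. \tag{2.4}$$
The restriction on $\omega_+$ is what gives the lower bound when $\omega_k>1$.

It follows that $1-f_{k+1}/f_k\asymp1/J_k$. Also $\|g_{k+1}\|\ge|1-\omega_k|/\|u_k\|$, so $f_{k+1}/f_k\ge c(1-\omega_k)^2/J_k$. Using the latter bound when $J_k$ is not large, we find
$$c/J_k\le\log(f_k/f_{k+1})\le C(1-\log|1-\omega_k|)/J_k .$$
As $\pi$ is bounded, almost surely $|1-\omega_k|\ge k^{-2}$ for large $k$. Therefore, almost surely for large $N$,
$$cS_N\le\log(f_1/f_{N+1})\le CS_N\log N. \tag{2.5}$$
So (1.5) will follow once we show that
$$\liminf_{N\to\infty}\frac{S_N(\log N)^{3/2}}{N^\gamma}>0,\qquad \limsup_{N\to\infty}\frac{S_N}{N^\gamma(\log N)^4}<\infty. \tag{2.6}$$

We first show that $J_k$ moves no faster than a random walk.

**Lemma 2.1** *Suppose that Assumptions 1.1 and 1.2 hold. Let $e_k=0$ if $f$ is quadratic, and $e_k=\|x_k\|$ otherwise. Then $J_j\le C(J_i+|i-j|)$ for all $i,j$. For each $N\ge2$, with probability at least $1-N^{-2}$,*
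$$J_j\le C\Big(J_i+\sqrt{N\log N}+\sum_{k\le N}e_k\Big)\quad\text{for all } i,j\le N. \tag{2.7}$$
*For a quadratic, these bounds hold with the same $C$ from every initial pair with $g_1^Tu_1=-1$.*

**Proof.** Put $V_k=2f_k\|u_k\|^2\asymp J_k$. By (2.3),
$$V_{k+1}-V_k=\omega_k(2-\omega_k)\frac{2f_{k+1}}{\|g_{k+1}\|^2}-2(f_k-f_{k+1})\|u_k\|^2 .$$
This is bounded by (2.4), which proves the first claim.

Let $\psi_k=g_k^TA^{-1}g_k/\|g_k\|^2$ and $\chi_k=\|u_k\|^2/u_k^TAu_k$. On the set $\{f\le f_k\}$ the Hessian is $A+O(e_k)$. Hence $t_k\|u_k\|^2=\omega_k\chi_k+O(e_k)$, and both $2f_{k+1}$ and $x_{k+1}^Tg_{k+1}$ equal $(\psi_{k+1}+O(e_k))\|g_{k+1}\|^2$. Consequently
$$g_{k+1}=g_k+\omega_k\frac{Au_k}{u_k^TAu_k}+O(e_k\|g_k\|), \tag{2.8}$$
$$\begin{aligned}V_{k+1}-V_k&=\omega_k(2-\omega_k)(\psi_{k+1}-\chi_k)+O(e_k),\\ x_{k+1}^Tu_{k+1}-x_k^Tu_k&=-\omega_k(\psi_{k+1}-\chi_k)+O(e_k).\end{aligned} \tag{2.9}$$
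The middle term of (2.8) has norm $O(\|g_k\|/\sqrt{J_k})$. Taylor's formula gives
$$\psi_{k+1}-\psi_k=\omega_kq_k+O(1/J_k+e_k),$$
where $q_k$ is bounded and depends only on $\omega_1,\dots,\omega_{k-1}$. (If $1/J_k+e_k$ is not small, this holds because all terms are bounded.)

Choose real numbers $c_1,c_2$ such that $r(\omega)=\omega(2-\omega-c_1)$ and $\omega(r(\omega)-c_2)$ both have mean zero. Then $W_k=V_k+c_1x_k^Tu_k-c_2\psi_k$ satisfies
$$W_{k+1}-W_k=r(\omega_k)(\psi_k-\chi_k)+\omega_k(r(\omega_k)-c_2)q_k+O(1/J_k+e_k).$$
Since $|x_k^Tu_k|\le C\sqrt{J_k}$, we have $cJ_k-C\le W_k\le CJ_k$. The first two terms on the right form a bounded martingale difference. By Azuma's inequality, with probability at least $1-N^{-2}$ all its partial sums up to time $N$ are $O(\sqrt{N\log N})$.

Given $i,j\le N$, let $l$ be the index between $i$ and $j$, inclusive, that is nearest to $j$ and has $J_l<\sqrt N$. If there is none, let $l=i$. The sum of $1/J_k$ between $l$ and $j$ is at most $1+\sqrt N$. Thus $W_j\le W_l+C(\sqrt{N\log N}+\sum_{k\le N}e_k)$, and (2.7) follows. □

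**Theorem 2.2** *Suppose that Assumptions 1.1 and 1.2 hold, and consider the method (1.2)–(1.3). Then almost surely, for all large $k$,*
$$J_k\le C\sqrt{k\log k},\qquad f_k\le\exp\big(-c\sqrt{k/\log k}\big).$$

**Proof.** Since $J_k\le Ck$, we have $S_N\to\infty$, and so $x_k\to0$ by (2.5). By the Borel-Cantelli lemma, (2.7) holds for all large $N$. Hence $J_N=o(N)$ and $S_N/\log N\to\infty$. By (2.5) again, $\|x_k\|$ decays faster than every power of $k$, so $\sum e_k<\infty$. Now (2.7) gives the bound on $J_k$, and (2.5) gives the bound on $f_k$. □

To find the exact exponent we begin with quadratics. Until the end of Theorem 2.5, let $f(x)=\frac12x^TAx$. All iterates lie in the Krylov space of $g_1$. Restricting to it, we may assume that $n=p\ge2$, that $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ has distinct entries, and that no component of $g_1$ vanishes.

For $z=(g,u)\in R^{2n}$ write $h=g^Tu$, $a=u^TAu$ and $G=\|g\|^2$. Introduce the vector fields
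$$D=(Au/a,\,0),\qquad K=(0,\,-g/G),\qquad X=D+K,\qquad Y=[D,K].$$
Let $T_s$ be the shear $z\mapsto z+sD(z)$ followed by the shear $z\mapsto z+sK(z)$. These are the flows of $D$ and $K$. They preserve Lebesgue measure and change $h$ by $s$ and $-s$, respectively. For $s\ne1$, $T_s$ is a diffeomorphism of $Z=\{h=-1\}$, and the method reads $z_{k+1}=T_{\omega_k}z_k$.

The map $T_s$ commutes with the scalings $(g,u)\mapsto(\tau g,u/\tau)$, $\tau>0$. Write $g=r\nu$ and $u=(h\nu+v)/r$, where $r>0$ and $\zeta=(\nu,v)$ belongs to
$$\Sigma=\{(\nu,v):\|\nu\|=1,\ v^T\nu=0\}.$$
Lebesgue measure becomes $r^{-1}dr\,dh\,d\nu\,dv$. In these coordinates $T_s$ fixes $h$, translates $\log r$ by a function of $(h,\zeta)$, and moves $\zeta$ independently of $r$. On $Z$ it therefore induces a map of $\Sigma$, also written $T_s$, that preserves the measure $d\mu=d\nu\,dv$. There $J=1+\|v\|^2$, so
$$\mu\{J\le t\}\asymp t^{(n-1)/2},\qquad t\ge2. \tag{2.10}$$

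Each shear acts on every pair $z^{(i)}=(g^{(i)},u^{(i)})^T$ by a matrix of determinant one. We call $z$ *full* if none of these pairs vanishes. To obtain estimates that remain valid near the other states, we keep track of the matrices.

Fix $z$ and let $\mathcal G=SL(2,R)^n$. A field of the form $z'\mapsto B(z')z'$, with $B(z')$ in the Lie algebra of $\mathcal G$, lifts to the field $\Gamma\mapsto B(\Gamma z)\Gamma$ on $\mathcal G$. The map $T_s$ lifts in the same way. We keep the same names for the lifts and use them only where $aG\neq0$. Then $X$, $Y$ and $T_s$ preserve the smooth hypersurface $M_z=\{\Gamma:h(\Gamma z)=h(z)\}$. From now on $m=3n$.

**Lemma 2.3** *(i) Let $h(z)=-1$. The map $s\mapsto T_{s_m}\cdots T_{s_1}(\mathrm{Id})$ is a submersion into $M_z$ outside a proper algebraic subset of $R^m$.*

*(ii) Let $h(z)=0$, $g\ne0$ and $u\ne0$. Send $\vartheta=(\vartheta_i',\vartheta_i'')_{i\le m}$ to the image of $\mathrm{Id}$ under the successive time-one flows of $\vartheta_i'X+\vartheta_i''Y$. This map is a submersion into $M_z$ at points arbitrarily close to $0$.*

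**Proof.** Define the functions and fields
$$b_j=g^TA^ju,\qquad \rho_j=g^TA^jg/G,\qquad \sigma_j=u^TA^{j+1}u/a,$$
$$D_j=(A^{j+1}u/a,\,0),\qquad K_j=(0,\,-A^jg/G),\qquad H_j=(A^jg,\,-A^ju),$$
$$P_j=D_j-\sigma_jD,\qquad Q_j=K_j-\rho_jK .$$
We omit the index 1 from $b,\rho,\sigma,H,P,Q$, and put $\phi=\rho-\sigma$. Each field is a combination of linear fields with scalar coefficients, so the following identities hold equally on $\mathcal G$. Differentiation gives
$$aG[D_i,K_j]=H_{i+j+1}-2b_{i+1}K_j-2b_{j+1}D_i,$$
$$[H_i,D_j]=-2D_{i+j}+2\sigma_iD_j,\qquad [H_i,K_j]=2K_{i+j}-2\rho_iK_j,$$
$$Xb=-\phi,\quad Hb=0,\quad H\rho=2(\rho_2-\rho^2),\quad H\sigma=-2(\sigma_2-\sigma^2),$$
$$aG\,D\rho=2(b_2-\rho b),\qquad aG\,K\sigma=-2(b_2-\sigma b).$$
From these we obtain
$$\begin{gathered}aGY=H-2bX,\quad [D,H_j]=2P_j,\quad [K,H_j]=-2Q_j,\quad [D,P]=[K,Q]=0,\\ aG[D,Q]=H_2-2bQ-2b_2X-\rho aGY,\\ aG[K,P]=-H_2+2bP+2b_2X+\sigma aGY,\\ [H,P]=-2P_2+4\sigma P,\qquad [H,Q]=2Q_2-4\rho Q.\end{gathered} \tag{2.11}$$

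We claim that a submanifold $\mathcal S\subset M_z$ to which $X$, $Y$ and $P$ are tangent is open in $M_z$. Let $\mathcal L$ be the module over the smooth functions generated by $X,H,P$ and their iterated brackets. Its members are tangent to $\mathcal S$. Since $[D,X]=Y$, $[D,H]=2P$ and $[D,P]=0$, we have $[D,\mathcal L]\subset\mathcal L$. The module generated by $\mathcal L$ and $D$ is therefore closed under brackets. It contains the linear fields $aD$ and $GK$, whose brackets produce all $H_j$, $j\ge1$. The $\lambda_i$ are distinct and nonzero, so these $H_j$ span all the diagonal traceless fields. Bracketing those with $aD$ and $GK$ gives the whole Lie algebra of $\mathcal G$. Thus $\mathcal L$ has codimension at most one at each point, and the claim follows.

(i) Let $r_j$ be the maximal rank of the map with $j$ steps. Since $T_0$ is the identity, $0=r_0\le r_1\le\dots\le3n-1$. So $r_j=r_{j+1}$ for some $j<m$. Near a point $s$ of maximal rank, the image of the $j$-step map is a manifold $\mathcal S$ of dimension $r_j$. The $(j+1)$-step map has constant rank $r_j$ near $(s,0)$. Hence $T_t$ maps $\mathcal S$ locally into itself for small $t$, and the field $(dT_t)^{-1}\partial_tT_t$ is tangent to $\mathcal S$.

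This field is $D$ plus the pullback of $K$ by the flow of $D$. Its value and first two derivatives at $t=0$ are $X$, $Y$ and $[D,Y]$. By (2.11), $aG[D,Y]-2P$ is a combination of $X$ and $Y$. So $P$ is tangent to $\mathcal S$, and $r_j=3n-1$. The $m$-step map is rational in $s$, which proves (i).

(ii) Apply the same rank argument with all parameters restricted to a small interval around 0. It gives a manifold $\mathcal S$ to which $X$ and $Y$ are tangent. Write $\equiv$ for equality modulo fields tangent to $\mathcal S$. By (2.11), $H\equiv0$ and $2(P-Q)=[X,H]\equiv0$. Next,
$$U:=H_2-b(P+Q)\equiv-\tfrac12aG[X,P-Q]\equiv0,\qquad [X,P+Q]\equiv0 .$$
Therefore
$$0\equiv[X,U]\equiv2(P_2-Q_2)+2\phi P,\qquad 0\equiv[H,U]\equiv b\,\big(2(P_2-Q_2)+4\phi P\big),$$
and so $b\phi P\equiv0$. If $b\phi\ne0$ somewhere on $\mathcal S$, the claim shows that $\dim\mathcal S=3n-1$, as required.

Otherwise $b$ vanishes on the open part of $\mathcal S$ where $\phi\neq0$. Since $Xb=-\phi$, that part is empty. Hence $\phi=0$ and $H\phi=0$ on $\mathcal S$. But $H\phi$ is twice the sum of the variances $\rho_2-\rho^2$ and $\sigma_2-\sigma^2$. Thus $g$ and $u$ are eigenvectors of $A$ for the same simple eigenvalue, which contradicts $h=0$. □

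If $z\in Z$ is full, then $\Gamma\mapsto\Gamma z$ is a submersion from $M_z$ into $Z$. Part (i) then shows that the state after $m$ random steps has an absolutely continuous law.

The next lemma is the main estimate. As $\pi$ has bounded variation, it is bounded away from zero on some interval $\mathcal I$ not containing 1. For $F\in L^2(\mu)$ put
$$\mathcal E(F)=\int_{\mathcal I}\|F\circ T_\omega-F\|_2^2\,d\omega .$$

**Lemma 2.4** *Let $\gamma$ be given by (1.6). For all $F\in L^2(\mu)$ and $N\ge16$,*
$$\int\frac{F^2}{J}\,d\mu\le CN^{\gamma-1}(\log N)^3\big(\|F\|_2^2+N\mathcal E(F)\big). \tag{2.12}$$

**Proof.** *Step 1: coordinates.* For $0<\epsilon\le1$ put $w=\epsilon v$, and represent a state by $(g,\epsilon u)$. This point has $h=-\epsilon$, and $T_\omega$ acts on it as $T_{\epsilon\omega}$. Fix $(\nu_0,w_0)\in\Sigma$. We treat two cases together:

(a) $\epsilon=1$;

(b) $w_0\ne0$ and $\epsilon$ is small, so that the representative tends, up to scaling, to the point $(\nu_0,w_0)$ with $h=0$.

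Choose $j$ with $\nu_0^{(j)}\ne0$. Scale the representative so that $|g^{(j)}|=1$, and let $y\in(R^2)^{n-1}$ consist of its other pairs. The remaining component is determined by $h=-\epsilon$. On each of the sets $\pm\nu^{(j)}>0$, the map $(\nu,w)\mapsto y$ is a chart depending smoothly on $\epsilon\in[0,1]$. The change of variables used for $\mu$, with $|g^{(j)}|$ in place of $r$, gives $d\nu\,dw=dy$. So for each $\epsilon$, $\mu$ is a constant multiple of $dy$. Let $y_0$ correspond to $(\nu_0,w_0)$, with $\epsilon=0$ in case (b).

Suppose that a product of maps $T_\omega^{\pm1}$ sends $z$ to $\Gamma z$, and that the new value $\tau$ of $|g^{(j)}|$ is nonzero. Then it sends $y$ to $\Lambda y$, where
$$\Lambda=\big(\mathrm{diag}(1/\tau,\tau)\,\Gamma_i\big)_{i\ne j}\in SL(2,R)^{n-1}.$$
The map $\Gamma\mapsto\Lambda$ is a submersion on $M_z$. Indeed, the $\Gamma_i$ with $i\ne j$ can be varied freely, because $h$ can be restored by adding a multiple of $g^{(j)}$ to $u^{(j)}$, and this leaves $\tau$ unchanged.

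*Step 2: a pointwise inequality.* We construct products $\Psi_\vartheta$, with $\vartheta$ in a small ball $\Theta$, for which $\vartheta\mapsto\Lambda$ is a submersion.

In case (a) take $\Psi_\vartheta=T_{\vartheta_m}\cdots T_{\vartheta_1}$ with $\Theta\subset\mathcal I^m$. Such a ball exists by Lemma 2.3(i), since the new $g^{(j)}$ is a rational function of $\vartheta$ that is nonzero at $\vartheta=0$.

In case (b) write $\mathcal I=[\xi_0-4\beta,\xi_0+4\beta]$. For $|\xi-\xi_0|\le\beta$ and small $\vartheta',\vartheta''$, consider the block
$$T_{\xi+\beta+\vartheta''/\beta+\epsilon\vartheta'}\;T_{\xi+\beta}^{-1}\;T_{\xi+\vartheta''/\beta}^{-1}\;T_\xi .$$
Up to $O(s^3)$, $T_s$ is the time-one flow of $sX+\frac12s^2Y$. The signed sum of the four subscripts is $\epsilon\vartheta'$, and half the signed sum of their squares is $\vartheta''+O(\epsilon)$. On the representatives, and likewise on $\mathcal G$, the block is therefore
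$$\mathrm{id}+\epsilon^2(\vartheta'X+\vartheta''Y)+O(\epsilon^3),$$
with a remainder that is smooth in all variables. By the convergence of one-step methods, its $\lfloor\epsilon^{-2}\rfloor$-th power tends to the time-one flow of $\vartheta'X+\vartheta''Y$. The convergence holds in $C^1$ with respect to the parameters and the initial point, uniformly in $\xi$. Let $\Psi_\vartheta$ be the product of $m$ such powers, with $\Theta$ centred at a small point given by Lemma 2.3(ii).

In both cases define
$$e(\zeta)=\int_\Theta|F(\Psi_\vartheta\zeta)-F(\zeta)|^2d\vartheta,$$
averaged also over $\xi$ in case (b). The product $\Psi_\vartheta$ has $O(\epsilon^{-2})$ factors $T_\omega^{\pm1}$, all preserving $\mu$. So $\|F\circ\Psi_\vartheta-F\|_2$ is at most the sum of the corresponding norms $\|F\circ T_\omega-F\|_2$. Under the averaging, each subscript has a bounded density on $\mathcal I$. Hence
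$$\int e\,d\mu\le C\epsilon^{-4}\mathcal E(F). \tag{2.13}$$

By the inverse function theorem, the image of Lebesgue measure under $\vartheta\mapsto\Lambda$ dominates a fixed multiple of Haar measure on a fixed nonempty open set $\mathcal U$. This is uniform for $y$ in a neighbourhood $\mathcal O$ of $y_0$, and in case (b) for all $\xi$ and small $\epsilon$.

Now let $y,y'\in\mathcal O$ satisfy $\|y'^{(i)}-y^{(i)}\|\le\delta\|y^{(i)}\|$ for every $i$, where $\delta>0$ is small. Then $y'=\Lambda'y$ for some $\Lambda'$ near the identity, and $\mathcal U\cap\mathcal U\Lambda'$ has Haar measure at least $c$. For $\Lambda$ in this intersection, the point $\Lambda y=(\Lambda\Lambda'^{-1})y'$ is reached from both $y$ and $y'$. Comparing $F(y)$ and $F(y')$ with the value of $F$ there, and integrating over $\Lambda$, we obtain
$$|F(y)-F(y')|^2\le C\,(e(y)+e(y')). \tag{2.14}$$

*Step 3: a Poincaré inequality.* Let $B$, with closure in $\mathcal O$, be a product of discs of a small radius $r$ centred at the pairs $y_0^{(i)}$. Form $B'$ by replacing each disc centred at 0 with the annulus $r/2\le\|y^{(i)}\|<r$. The set $B'$ is connected, and all pairs are bounded away from zero near it. There (2.14) applies to all sufficiently close points. Integrating it over small balls and chaining finitely many overlapping balls, we find a number $\bar F$ with
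$$\int_{B'}|F-\bar F|^2dy\le C\int_{\mathcal O}e\,dy. \tag{2.15}$$

We now fill the holes one at a time. Let $B''$ be obtained from $B'$ by replacing its $i$-th annulus with the disc $\|y^{(i)}\|<r/2$. Multiplying $y^{(i)}$ by $1+\delta$ maps $B''$ into $B''\cup B'$, with Jacobian $(1+\delta)^2$. By (2.14),
$$\|F-\bar F\|_{L^2(B'')}\le C\Big(\int_{\mathcal O}e\,dy\Big)^{1/2}+\frac{\|F-\bar F\|_{L^2(B'')}+\|F-\bar F\|_{L^2(B')}}{1+\delta}.$$
Absorbing the $B''$ term on the left shows that (2.15) holds on $B'\cup B''$. Repeating the argument, we find that it holds on $B$.

The set $B$ contains a neighbourhood of $(\nu_0,w_0)$ that, in case (b), is independent of small $\epsilon$. We cover a compact connected set by finitely many such neighbourhoods and chain once more. With (2.13), this gives
$$\inf_{\bar F}\int_\Omega|F-\bar F|^2d\mu\le C\epsilon^{-4}\mathcal E(F). \tag{2.16}$$
Here either $\epsilon=1$ and $\Omega=\{\|v\|\le R\}$ for any fixed $R$, or $\epsilon$ is small and $\Omega$ is a component of $\{1/4\le\epsilon\|v\|\le1\}$.

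*Step 4: summation.* Let $q=n-1$, $\Sigma_0=\{\|v\|\le1\}$ and $\Sigma_i=\{2^{i-1}<\|v\|\le2^i\}$. These shells are connected if $n\ge3$. If $n=2$, we argue separately on the two halves of the cylinder $\Sigma$. We have $\mu(\Sigma_i)\asymp2^{iq}$. If $F_i$ is the mean of $F$ on $\Sigma_i$, then (2.16) yields
$$\int_{\Sigma_i}|F-F_i|^2d\mu\le C16^i\mathcal E(F),\qquad |F_i-F_{i-1}|^2\le C2^{i(4-q)}\mathcal E(F).$$
Choose $l$ with $16^l\le N<16^{l+1}$, and note that $F_l^2\le C2^{-lq}\|F\|_2^2$. For $i\le l$, telescoping from $F_i$ to $F_l$ gives
$$\int_{\Sigma_i}\frac{F^2}Jd\mu\le C2^{i(q-2)}\Big(2^{-lq}\|F\|_2^2+l^2\max_{i\le j\le l}2^{j(4-q)}\mathcal E(F)\Big).$$
The right side is at most $Cl^2(2^{-l}\|F\|_2^2+8^l\mathcal E(F))$ if $q=1$, and at most $Cl^2(4^{-l}\|F\|_2^2+4^l\mathcal E(F))$ if $q\ge2$. Outside these shells $1/J\le4^{-l}$. Summing over $i$ proves (2.12). □

**Theorem 2.5** *Suppose that $f$ is a strictly convex quadratic, that $g_1$ has nonzero components in exactly $p\ge2$ eigenspaces of the Hessian, and that Assumption 1.2 holds. Consider the method (1.2)–(1.3). Then almost surely (1.5) holds for all large $k$, with $\gamma$ given by (1.6).*

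**Proof.** We prove that (2.6) holds almost surely from every full state; the initial state is full. Property (2.6) is unaffected by dropping finitely many terms, and the law after $m$ steps is absolutely continuous. So it suffices to treat $\mu$-almost every initial state in $B=\{J\le R\}$, for each fixed $R$. Below, "measure" refers to the product of $\mu$ and the law of $(\omega_k)$.

*The upper bound for $S_N$.* Let $\Pi F=\int F\circ T_\omega\,\pi(\omega)d\omega$. The invariance of $\mu$ gives
$$\langle F,(I-\Pi)F\rangle=\tfrac12\int\|F\circ T_\omega-F\|_2^2\,\pi(\omega)d\omega\ge c\,\mathcal E(F).$$
Put $\mathcal V=c_0N^{-\gamma}(\log N)^{-3}/J$, with $c_0$ small. By Lemma 2.4,
$$\langle F,(\Pi-I+\mathcal V)F\rangle\le\|F\|_2^2/N .$$
Hence $\exp(t(\Pi-I+\mathcal V))$ has norm at most $e^{t/N}$ on $L^2(\mu)$.

Let $\zeta(t)$ be the process that stays at the $k$-th state for a time $\tau_k$. The $\tau_k$ are exponential with mean one, and independent of each other and of the states. Its generator is $\Pi-I$. The Feynman-Kac formula and (2.10) give
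$$\int_BE_\zeta\Big[\exp\Big(\int_0^{2N}\mathcal V(\zeta(t))dt\Big);\ J(\zeta(2N))\le N^2\Big]d\mu\le e^2\mu(B)^{1/2}\mu\{J\le N^2\}^{1/2}\le CN^{(n-1)/2}.$$
So the trajectories starting in $B$ with $\int_0^{2N}\mathcal V\,dt\ge(n+2)\log N$ and $J(\zeta(2N))\le N^2$ have measure $O(N^{-2})$.

For large $N$ the process makes between $N$ and $3N$ jumps by time $2N$, and then $J(\zeta(2N))\le N^2$ by Lemma 2.1. By the Borel-Cantelli lemma, almost everywhere and for large $N$,
$$\sum_{k\le N}\tau_k/J_k\le CN^\gamma(\log N)^4 .$$
We have $S_N\to\infty$ and $\sum(J_kS_k)^{-2}<\infty$. Kolmogorov's strong law, applied conditionally on the states, shows that the left side is asymptotic to $S_N$.

*The lower bound for $S_N$.* If $n\ge3$, then (2.7) gives $S_N\ge c\sqrt{N/\log N}$ for large $N$, which is enough.

Let $n=2$. A trajectory that meets $B$ within its first $N$ states has $J_1\le C(R+N)$. Unless (2.7) fails, it even has $J_1\le C(R+\sqrt{N\log N})$. By (2.10), such trajectories have measure at most $C(N\log N)^{1/4}$.

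Let $\mathcal W$ be the set of trajectories that start in $B$ and have at most $r$ of their first $N$ states in $B$. Among the shifts of any trajectory by $0,\dots,N-1$ steps, at most $r$ belong to $\mathcal W$, as one sees by looking at the first that does. None belongs to $\mathcal W$ unless the trajectory meets $B$ within its first $N$ states. The shift preserves measure, so
$$N\,\mathrm{meas}(\mathcal W)\le Cr(N\log N)^{1/4}.$$
Take $N=2^i$ and $r=N^{3/4}(\log N)^{-3/2}$. Then $\mathrm{meas}(\mathcal W)\le Ci^{-5/4}$, which is summable. Thus almost every trajectory starting in $B$ has $S_N\ge r/R$ for all large dyadic $N$. Since $S_N$ increases, (2.6) follows. □

We now turn to nonquadratic functions. Even rapidly decaying perturbations may separate two trajectories, so we compare laws instead. For $\zeta\in\Sigma$ put
$$\kappa(\zeta)=1+\|v\|+\max_i1/|\nu^{(i)}|,$$
and let $\Pi^m(\zeta,\cdot)$ be the law of the state of the quadratic iteration after $m$ steps.

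We use two known facts. First, a real semialgebraic function of $t$ grows at most like a power of $t$ as $t\to\infty$ [2]. Second, if a polynomial of degree at most $d$ has a coefficient of modulus at least one, then the subset of $[0,2]^m$ on which its modulus is at most $\tau$ has volume at most $C_{m,d}\,\tau^{1/d}$ [3].

**Lemma 2.6** *If $\kappa(\zeta)<\infty$, the total variation distance between $\Pi^m(\zeta,\cdot)$ and $\Pi^m(\zeta',\cdot)$ is at most $C\kappa(\zeta)^C\|\zeta-\zeta'\|^c$.*

**Proof.** Write $\kappa=\kappa(\zeta)$ and $\delta=\|\zeta-\zeta'\|$. We may assume $\delta\le c\kappa^{-2}$. Join the two points by a smooth curve $\zeta(t)$, $0\le t\le1$, of speed at most $C\kappa\delta$, along which $\kappa(\zeta(t))\le2\kappa$.

Let $\Phi(s,\zeta)=T_{s_m}\cdots T_{s_1}(\nu,v-\nu)\in Z$. Let $\Delta$ be the sum of the squares of the minors of order $2n-1$ of $\partial_s\Phi$. Then $\Delta=\Delta_1/\Delta_2$ for polynomials $\Delta_1,\Delta_2$ in $(s,\zeta)$, with $\Delta_2\ne0$ when all $s_i\neq1$. By Lemma 2.3(i), $\Delta_1(\cdot,\zeta)$ is a nonzero polynomial whenever $\kappa(\zeta)<\infty$. The sublevel sets of $\kappa(\cdot)$ are compact, so by the first fact its largest coefficient has modulus at least $c\kappa^{-C}$ along the curve. By the second fact,
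$$\Pr\big\{\Delta\le2\tau\ \text{ or }\ \min_i|s_i-1|\le2\tau\big\}\le C\kappa^C\tau^c,\qquad 0<\tau<1. \tag{2.17}$$

Let $\chi=\chi_0(\Delta/\tau)\prod_i\chi_0(|s_i-1|/\tau)$, where $\chi_0$ rises smoothly from 0 on $[0,1]$ to 1 on $[2,\infty)$. On the support of $\chi$, let $\xi$ be the least norm solution of $(\partial_s\Phi)\xi=\partial_t\Phi$. By the first fact, $\nabla_s\chi$ is $O((\kappa/\tau)^C)$ there, while $\xi$, $\nabla_s\xi$ and $\partial_t\chi$ are $O((\kappa/\tau)^C\delta)$.

Write $\pi_m(s)=\prod_i\pi(s_i)$. For a smooth function $F$ with $|F|\le1$, integration by parts gives
$$\frac d{dt}\int F(\Phi)\chi\pi_m\,ds=\int F(\Phi)\big(\pi_m\partial_t\chi-\mathrm{div}_s(\chi\pi_m\xi)\big).$$
The divergence is a finite measure because $\pi$ has bounded variation, and the right side is $O((\kappa/\tau)^C\delta)$. With (2.17), the distance is at most $C(\kappa/\tau)^C\delta+C\kappa^C\tau^c$. It remains to take $\tau$ to be a small power of $\delta$. □

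**Theorem 2.7** *Suppose that Assumptions 1.1 and 1.2 hold, that $f$ is real analytic, and that its Hessian at the minimizer has $n\ge2$ distinct eigenvalues. Consider the method (1.2)–(1.3). Then for Lebesgue almost every $x_1$, almost surely (1.5) holds for all large $k$, with $\gamma=3/4$ if $n=2$ and $\gamma=1/2$ if $n\ge3$.*

**Proof.** Take $A$ diagonal. The map $x\mapsto g(x)$ is an analytic diffeomorphism of $R^n$. So for $\omega_k\ne1$, one iteration is a diffeomorphism $z_k\mapsto z_{k+1}$ of $Z$, analytic in $(z_k,\omega_k)$. Give $Z$ the measure $\bar\mu=r^{-1}dr\,d\mu$.

*The law of $z_{m+1}$ is absolutely continuous.* Let $\mathcal Q$ be a product of $m$ intervals, each equal to $(0,1)$ or $(1,2)$. The state $z_{m+1}$ is an analytic function of $(x_1,\omega_1,\dots,\omega_m)$ on the connected set $(R^n\setminus\{0\})\times\mathcal Q$.

Fix a vector $\xi$ with no zero component. Starting from $\tau\xi$ is equivalent to starting from $\xi$ with the function $f(\tau x)/\tau^2$, which tends smoothly to $\frac12x^TAx$ as $\tau\to0$. By Lemma 2.3(i), the derivative of $z_{m+1}$ with respect to $(\omega_1,\dots,\omega_m)$ therefore has full rank somewhere. By analyticity it has full rank almost everywhere. Fubini's theorem shows that, for almost every $x_1$, the state $z_{m+1}$ has a density with respect to $\bar\mu$. Fix such an $x_1$.

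*The quantity $\kappa$ grows at most polynomially.* Extend the iteration off $Z$ by requiring the line search to increase $h$ by $\omega_k$. The extended map preserves $h$, so its Jacobian on $R^{2n}$ is also its Jacobian with respect to $\bar\mu$. The update of $u$ is a shear. Differentiating the line search condition along $u_k$, and changing variables from $x$ to $g$, we find that the Jacobian is
$$\frac{u_k^T\nabla^2f(x_k)u_k}{u_k^T\nabla^2f(x_{k+1})u_k}\cdot\frac{\det\nabla^2f(x_{k+1})}{\det\nabla^2f(x_k)}=\exp\big(O(\|x_k\|)\big).$$
The set
$$B_k=\{|\log r|\le k^2,\ \|v\|\le k,\ \min_i|\nu^{(i)}|\le k^{-n-3}\}$$
has $\bar\mu(B_k)=O(k^{-2})$. Consider the event that $\sum_{i>m}\|x_i\|\le R$ and that the density at $z_{m+1}$ is at most $R$. Condition on $\omega_{m+1},\omega_{m+2},\dots$ and change variables from $z_{m+1}$ to $z_k$. This shows that the event and $z_k\in B_k$ occur together with probability at most $C_Rk^{-2}$.

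By Theorem 2.2, the probability of the event tends to one as $R\to\infty$. Hence almost surely $z_k\notin B_k$ for large $k$. The first two conditions defining $B_k$ do hold for large $k$, by (2.5) and Theorem 2.2. Thus $\kappa$ at the $k$-th state is $O(k^{n+3})$.

*Coupling with the quadratic iteration.* Let $\zeta_j\in\Sigma$ be the state at iteration $jm+1$. Let $\hat\zeta_{j+1}$ be obtained from $\zeta_j$ by $m$ steps of the quadratic iteration, using the same numbers $\omega_k$. Given the past, $\hat\zeta_{j+1}$ has law $\Pi^m(\zeta_j,\cdot)$.

By (2.8), the discrepancy introduced in one step is $O(\|x_k\|)$ relative to $\|g_k\|$. By Theorem 2.2 this decays faster than every power of $k$. Since $\|g_{k+1}\|/\|g_k\|\ge|1-\omega_k|/\sqrt{J_k}$, each step magnifies such errors by at most a power of $J_k/|1-\omega_k|$, and this ratio is $O(k^3)$. Hence $\|\hat\zeta_j-\zeta_j\|$ decays faster than every power of $j$. By Lemma 2.6, the total variation distances $\varepsilon_j$ between $\Pi^m(\zeta_j,\cdot)$ and $\Pi^m(\hat\zeta_j,\cdot)$ are almost surely summable.

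Given $j_0$, construct a Markov chain $(\zeta_j')_{j\ge j_0}$ with kernel $\Pi^m$ and $\zeta'_{j_0}=\hat\zeta_{j_0}$, using maximal coupling with $\hat\zeta_j$ as long as the two agree. For each $\delta>0$, the probability that they ever separate is at most
$$\delta+\Pr\Big\{\sum_{j\ge j_0}\varepsilon_j>\delta\Big\}.$$
So this probability tends to zero as $j_0\to\infty$. The probability that $\hat\zeta_{j_0}$ is full tends to one, by the bounds on $\kappa(\zeta_j)$ and $\|\hat\zeta_j-\zeta_j\|$.

By Lemma 2.1, consecutive values of $J$ are comparable. Hence (2.6) is equivalent to the same property for sums over every $m$-th state. The proof of Theorem 2.5 shows that the chain $\zeta_j'$ has this property almost surely when its initial state is full. Letting $j_0\to\infty$, we conclude that $\hat\zeta_j$ has it almost surely. Since $J(\hat\zeta_j)/J(\zeta_j)\to1$, so does $\zeta_j$. Now (2.5) gives (1.5). □

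## 3 SOME REMARKS

Relation (2.6) measures the jamming described in [13]. Under the hypotheses of Theorem 2.5 or 2.7, the mean of $\cos^2\theta_k$ over the first $N$ iterations is $N^{-1/4+o(1)}$ for $p=2$ and $N^{-1/2+o(1)}$ for $p\ge3$. Informally, $J_k$ diffuses to size $\sqrt N$, and the dimension decides whether its returns to moderate values matter. For $p=2$ they account for the exponent $3/4$. For $p\ge3$ they are too rare to raise the exponent above $1/2$.

The slowdown comes from the variation of the errors. If $f$ is quadratic and $\omega_k$ equals a constant $\omega\in(0,2)$, then (2.9) shows that $V_k+(2-\omega)x_k^Tu_k$ is conserved. Hence $J_k$ is bounded and the convergence is at least linear.

It also depends on the formula (1.3). By (2.4), which uses only the line search, steepest descent with the same $\omega_k$ converges linearly. So does the Dai-Yuan method restarted at any fixed interval, since a steepest descent step then occurs in each cycle and the other steps decrease $f$.

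The results are asymptotic, and we have not estimated when the slow regime begins. The powers of the logarithm in (1.5) are not claimed to be sharp. Deterministic rules, such as the Armijo searches of [5], are not covered by Assumption 1.2, and Theorem 2.7 does not treat multiple eigenvalues at the minimizer.

## References

[1] J. Aaronson, *An Introduction to Infinite Ergodic Theory*, American Mathematical Society, 1997.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998, Section 2.6.

[3] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv. 7 (1973), pp. 345-356.

[4] Y. H. Dai, *New properties of a nonlinear conjugate gradient method*, Numer. Math. 89 (2001), pp. 83-98.

[5] Y. H. Dai and Y. Yuan, *Some properties of a new conjugate gradient method*, in: Advances in Nonlinear Programming (Y. Yuan, ed.), Kluwer, 1998, pp. 251-262.

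[6] Y. H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. 10 (1999), pp. 177-182.

[7] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[8] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. 2 (1992), pp. 21-42.

[9] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*, Springer, 1999, Appendix 1.

[10] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control 12 (1974), pp. 43-52.

[11] A. Neumaier, M. Kimiaei and B. Azmi, *Globally linearly convergent nonlinear conjugate gradients without Wolfe line search*, Optimization Online, 2022.

[12] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming 11 (1976), pp. 42-49.

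[13] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Programming 12 (1977), pp. 241-254.

[14] M. Raydan and B. F. Svaiter, *Relaxed steepest descent and Cauchy-Barzilai-Borwein method*, Comput. Optim. Appl. 21 (2002), pp. 155-167.
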